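# A Short Proof of Consistency for Direct Classification with Indirect Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Brown's consistency theorem says that a threshold on an unknown function can be learned by minimizing a weighted classification error. As printed, the theorem is false. We add three conditions, show that none can be dropped, and give a short self-contained proof of the corrected theorem. The whole family of classifiers is handled by one random variable with mean one.

## 1 Introduction

An unknown function $p$ on $R^n$ and a threshold $\tau$ determine a target classifier: $C^*(\phi)=+1$ if $p(\phi)<\tau$, and $C^*(\phi)=-1$ otherwise. The learner sees $N$ i.i.d. pairs $X=\{(\phi_i,\mu_i)\}$, where $\mu_i$ is a noisy measurement made at the feature $\phi_i$.

We use the terms of Brown [1]. A feature is *supported* if all its neighborhoods have positive probability. It is on the *boundary* if all its neighborhoods contain supported features of both classes. Let $G$ be the set of supported, non-boundary features. A learned classifier $C_X$ is *consistent over $G$* if, for an independent test feature $\phi$,

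$$\lim_{N\to\infty}P\{\phi\in G,\ C_X(\phi)\ne C^*(\phi)\}=0. \tag{1}$$

Theorem 2 of [1] claims that a weighted vote that is consistent at each single feature yields a consistent learner over $G$.

There have been two routes to such a result. The argument in [1] compares the correct classifier with one fixed competitor, using variance bounds on the false negatives and the false positives. This leaves a gap, because the learner chooses its competitor after seeing the data. The gap cannot be closed under the printed hypotheses (Appendix B).

The second route first shows that the target minimizes the expected weighted error, as in [3, 5], and then applies a uniform law of large numbers. The difficulty lies in that law. Its usual proof combines a symmetrization lemma, truncation of unbounded weights, Hoeffding's inequality, and a maximal inequality; see [8, Theorem 2.4.3] or [7, Section 3]. There is a quicker proof by bracketing, but it assumes more about the family than we do.

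This paper replaces that chain with a single averaging identity. The ideas behind it are known. The second sample and the entropy condition are due to Vapnik and Chervonenkis [9]. Bounding a maximum by a sum of exponentials is the device of Massart's finite class lemma [4]. Closest is the work of Catoni [2], who averages exponentials over the labelings of a double sample and over exchanges of paired points. The saving here comes from dividing by the exact average, a hyperbolic cosine, instead of estimating it. Dominated convergence then does the work of truncation and concentration.

## 2 The Vote at a Single Feature

Given an estimator of $p$ of the form $\sum_i\beta(\mu_i)/\sum_i\alpha(\mu_i)$, the weights and labels of [1] are

$$w_i=|z_i|,\qquad o_i=\operatorname{sign}(z_i),\qquad\text{where } z_i=\alpha(\mu_i)\tau-\beta(\mu_i).$$

When all measurements are drawn at one feature $\phi$, the *vote* is $\operatorname{sign}(\sum_i z_i)$. It is consistent at $\phi$ if it equals $C^*(\phi)$ with probability tending to one. We take $\operatorname{sign}(0)=0$, so a tie is an error. Otherwise the uninformative data $z\equiv0$ could count as consistent.

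Brown assumes that $\operatorname{Var}(w\mid\phi)$ is uniformly bounded. We keep only the consequence that $E[z^2\mid\phi]<\infty$ at each $\phi$, and write $e(\phi)=E[z\mid\phi]$.

**Theorem 1** *If the vote is consistent at $\phi$, then $e(\phi)C^*(\phi)>0$.*

*Proof.* If not, a correct vote requires $C^*(\phi)\sum_i(z_i-e(\phi))>0$. This event has probability zero if the variance is zero. Otherwise its probability tends to $1/2$ by the central limit theorem. ∎

For a family of $\pm1$-valued classifiers $C(\phi;\theta)$ and any $L>0$, the learner returns $C_X(\phi)=C(\phi;\theta(X))$, where $\theta(X)$ minimizes

$$J(X,\theta)=\Big(\sum_{i=1}^N w_i\,|C(\phi_i;\theta)-o_i|^L\Big)^{1/L}.$$

A minimizer exists because $J(X,\cdot)$ takes finitely many values. For $c=\pm1$ we have $w|c-o|^L=2^{L-1}(w-cz)$, so

$$J(X,\theta)^L=2^{L-1}\sum_{i=1}^N\big(w_i-z_i\,C(\phi_i;\theta)\big). \tag{2}$$

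## 3 Consistency over All Features

The family is *representative* if some $\theta^*$ has $C(\phi;\theta^*)=C^*(\phi)$ throughout $G$. Fix such a $\theta^*$ and define

$$\operatorname{err}(\theta)=P\{\phi\in G,\ C(\phi;\theta)\ne C^*(\phi)\}.$$

Three things can still go wrong.

First, one enormous weight can outvote all other samples. We require

**(N)** $\quad E|z-e(\phi)|<\infty$.

This holds if $E[w]<\infty$. It also holds if $\operatorname{Var}(wo\mid\phi)$ is uniformly bounded, which is how the variance hypothesis is actually used in equation (17) of [1].

Second, $\theta^*$ is unconstrained on the boundary, yet samples there count in $J$. We require

**(B)** $\quad e(\phi)\,C(\phi;\theta^*)\ge0$ for almost every boundary $\phi$.

This holds if the boundary has probability zero, or if $e$ vanishes on it.

Third, the family may memorize the data. Let $\Theta_\epsilon$ consist of $\theta^*$ and all $\theta$ with $\operatorname{err}(\theta)\ge\epsilon$. Let $H_\epsilon(N)$ be the expected logarithm of the number of ways that $\Theta_\epsilon$ labels $N$ random features. We require

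**(C)** $\quad H_\epsilon(N)/N\to0$ for every $\epsilon>0$.

This holds whenever the number of labelings grows subexponentially. It covers finite families, thresholds, linear classifiers, and all other families of finite VC dimension.

As usual, we assume measurability of the classifiers, of the learned rule, and of the events that $\Theta_\epsilon$ realizes a given labeling.

**Theorem 2** *Suppose that the vote is consistent at every $\phi\in G$, that the family is representative, and that (N), (B), (C) hold. Then for every $\epsilon>0$,*

$$\lim_{N\to\infty}P\{\text{some }\theta\text{ has }\operatorname{err}(\theta)\ge\epsilon\text{ and }J(X,\theta)\le J(X,\theta^*)\}=0. \tag{3}$$

*In particular, every choice of minimizer $\theta(X)$ is consistent over $G$.*

The proof is in Appendix A. It needs no bound on the weights, no margin, and no continuity or compactness in $\theta$.

Condition (C) is automatic for a two-member family $\{\theta,\theta^*\}$. So (3) contains the fixed-competitor limit argued in [1, equation (14)], for every $\theta$ of positive error, however large the original family is. To exclude all competitors at once, (C) is exactly what is needed:

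**Theorem 3** *Fix the feature distribution, $C^*$, and a representative family. If (C) fails, then (3) fails for some $\epsilon>0$ and some bounded measurements that satisfy all the other hypotheses of Theorem 2.*

This is proved in Appendix B and plays no part in the proof of Theorem 2.

## 4 Application

In the packet loss example of [1], $\phi$ is uniform on $(3,9)$, $p(\phi)=10^{-\phi}$, and $\tau=10^{-6}$. A measurement counts the losses $s$ among $10^5$ packets, so $z=0.1-s$. The classifiers are positive when $\phi>\theta$, for $\theta\in[3,9]$, and $\theta^*=6$.

The vote is consistent at each $\phi\ne6$ by the law of large numbers. The weights are bounded, the boundary $\{6\}$ has probability zero, and $N$ features have at most $N+1$ labelings. Thus Theorem 2 applies. Since $\operatorname{err}(\theta)=|\theta-6|/6$, the learned threshold tends to $6$ in probability.

Consistency also holds at each individual $\phi_0\in G$. Every threshold that is wrong at $\phi_0$ has error at least $|\phi_0-6|/6$, so (3) excludes them all. This works in any family where the classifiers that are wrong at $\phi_0$ have errors bounded away from zero. Some such condition is needed for a pointwise claim, since $J$ cannot separate classifiers that differ only at a point of probability zero.

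## 5 Conclusion

Theorem 2 of [1] cannot be proved as printed. Under (N), (B), and (C), its conclusion holds for every $L>0$ and every minimizer. The proof uses no lemma of [1] and no result from learning theory. Condition (C) is necessary and sufficient for (3) to hold under all admissible measurements. We do not claim that it is necessary for the consistency of a particular minimizer.

## A Appendix: Proof of Consistency

Fix $\epsilon>0$ and let $\theta$ range over $\Theta_\epsilon$. Put

$$D_\theta=\{\phi: C(\phi;\theta)\ne C(\phi;\theta^*)\},\qquad y=z\,C(\phi;\theta^*).$$

By (2),

$$J(X,\theta)^L-J(X,\theta^*)^L=2^L\sum_{i:\,\phi_i\in D_\theta}y_i. \tag{4}$$

**Comparison with a second sample.** Let $g(\phi)=\min(E[y\mid\phi],1)$. By Theorem 1, $g>0$ on $G$. By (B), $g\ge0$ almost surely, since unsupported features have probability zero. Choose $\delta>0$ with $P\{\phi\in G,\ g<\delta\}\le\epsilon/2$.

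Let $u=y-E[y\mid\phi]+g(\phi)$. Then $u\le y$ and $E[u\mid\phi]=g(\phi)$, and $E|u|<\infty$ by (N). Write $u_i(\theta)=u_i\mathbf 1\{\phi_i\in D_\theta\}$, and use primes for an independent copy $X'$ of $X$. For a given $X$, any $\theta$ as in the event (3) satisfies

$$\sum_i u_i(\theta)\le0,\qquad E_{X'}[u_i'(\theta)]=\int_{D_\theta}g\,dP\ge\frac{\delta\epsilon}{2}, \tag{5}$$

by (4) and the choice of $\delta$. Define

$$V=\Big\{\big(u_i'(\theta)-u_i(\theta)\big)_{i=1}^N:\ \theta\in\Theta_\epsilon\Big\},\qquad M=\max_{v\in V}\sum_i v_i.$$

Given the data, each vector in $V$ is determined by a labeling of the $2N$ features. So $V$ is finite and $E\log|V|\le H_\epsilon(2N)$. Taking $\theta=\theta^*$ shows that $M\ge0$. On the event in (3), we have $E[M\mid X]\ge N\delta\epsilon/2$ by (5). By Markov's inequality, it therefore suffices to show that $E[M]/N\to0$.

**A variable with mean one.** For $\lambda>0$, let

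$$Q=\frac1{|V|}\sum_{v\in V}\ \prod_{i=1}^N\frac{\exp(\lambda v_i)}{\cosh(\lambda v_i)}.$$

Exchanging the $i$th samples of $X$ and $X'$ preserves their joint distribution and negates the $i$th coordinate of every $v\in V$. Since $\cosh t$ is the average of $\exp(t)$ and $\exp(-t)$, the average of $Q$ over all $2^N$ sets of exchanges is exactly $1$. Hence $E[Q]=1$.

Now keep only a term of $Q$ that attains $M$. With $t_i=|u_i|+|u_i'|\ge|v_i|$, this gives

$$\lambda M-\log|V|-\sum_i\log\cosh(\lambda t_i)\ \le\ \log Q\ \le\ Q-1.$$

Taking expectations,

$$\frac{E[M]}{N}\le\frac{H_\epsilon(2N)}{\lambda N}+E\left[\frac{\log\cosh(\lambda t_1)}{\lambda}\right].$$

Let $N\to\infty$ and then $\lambda\to0$. The first term vanishes by (C). The second vanishes by dominated convergence, since its integrand lies between $0$ and $t_1$ and tends to $0$. This proves (3).

Finally, a minimizer has $J(X,\theta(X))\le J(X,\theta^*)$. So the probability in (1), which is $E[\operatorname{err}(\theta(X))]$, is at most $\epsilon$ plus the probability in (3). As $\epsilon$ is arbitrary, (1) follows. ∎

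## B Appendix: Need for the Added Conditions

We specify $z$ directly. This fits the framework with $\tau=0$, $\alpha=1$, $\beta(\mu)=\mu$, and $\mu=-z$.

Each of the following three examples has $p=-e$ and satisfies every printed hypothesis of [1], with $\operatorname{Var}(w\mid\phi)=0$. Each also satisfies two of (N), (B), (C), and violates (1). By bounded convergence, consistency at every point of $G$ implies (1), so the examples refute the pointwise reading of the printed theorem as well.

**Without (C).** This is the familiar failure by memorization [10, Section 4.2]. Let $\phi$ be uniform on $[0,1]$, $C^*\equiv+1$, and $w=1$. Independently of $\phi$, let $o=+1$ with probability $2/3$ and $o=-1$ otherwise. The family consists of the constant $+1$ and every classifier whose positive set is a finite union of rational intervals of total length at most $1/2$.

Once some $o_i=-1$, the constant has $J>0$, while almost surely another member has $J=0$. Every minimizer then has error at least $1/2$.

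**Without (N).** Keep $\phi$, $C^*$, and $o$ as above. Let $w=\phi^{-2}$, with $w=1$ at $\phi=0$, and let the family be the two constants.

For $N\ge2$, with probability $\frac12(1-1/N)^{N-1}>\frac16$, one feature lies below $1/(2N)$ and all the others lie above $1/N$. Given this, the exceptional weight exceeds $4N^2$, and the other weights have expected total $N(N-1)$. By Markov's inequality the exceptional weight exceeds their total with probability at least $3/4$. Its label is independently negative with probability $1/3$. So the constant $-1$ is the unique minimizer with probability at least $1/24$.

**Without (B).** Let $\phi=0$ with probability $3/4$, and otherwise let it be uniform on $[-1,1]$. Let $C^*$ be positive exactly when $\phi\ge0$, and let $z=C^*(\phi)$. The family consists of $\theta^*$, positive exactly when $\phi>0$, and the constant $+1$.

Their fractions of training errors tend to $3/4$ and $1/8$. The constant is therefore eventually chosen, and its error is $1/8$.

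**Proof of Theorem 3.** This adapts the necessity of the entropy condition in [9]. Suppose that $H_\epsilon(N)\ge cN$ for some $\epsilon,c>0$ and infinitely many $N$. Consider only those $N$, and put $\gamma=c^2/16$.

Given the features, let $K$ be the number of labelings by $\Theta_\epsilon$. Let $I$ be a largest set of indices on which all labelings occur, and let $d=|I|$. Sauer's lemma [6] states that $K\le\sum_{j\le d}\binom Nj$. Hence

$$\log K\le d\,\big(1+\log(N/d)\big)\le2\sqrt{dN},$$

where the middle term is read as $0$ when $d=0$. By Jensen's inequality, $E[d]\ge c^2N/4=4\gamma N$.

Let $\sigma_i$ be fair signs, independent of each other and of the features, and let

$$S=\max_{\theta\in\Theta_\epsilon}\ \sum_{i:\,\phi_i\in D_\theta}\sigma_i.$$

Looking only at the features and the signs in $I$, we can choose $\theta$ so that, within $I$, the set $D_\theta$ selects exactly the positive signs. The signs outside $I$ then contribute mean zero, so $E[S]\ge E[d]/2\ge2\gamma N$. Since $S\le N$, it follows that $P\{S>\gamma N\}\ge\gamma$.

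Take $z_i=(\gamma-\sigma_i)\,C(\phi_i;\theta^*)$. Then $y=\gamma-\sigma$ is bounded and has mean $\gamma>0$ at every feature. So the vote is consistent on $G$, and (N) and (B) hold. When $S>\gamma N$, a $\theta$ attaining $S$ is not $\theta^*$, so it has error at least $\epsilon$. Its sum in (4) is at most $\gamma N-S<0$. The probability in (3) is therefore at least $\gamma$ for infinitely many $N$. ∎
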